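# The Price of a Unified View of Multi-Label Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label predictor is usually judged by many performance measures at once. Wu and Zhou (2017) connected eleven of them through label-wise and instance-wise margins, assuming positive margins, and left the suboptimal case open. We determine which of these measures can be optimized together, up to a constant factor, under arbitrary label noise and label dependence. Suppose that an instance has at most $s$ relevant labels out of $l\ge 2s$. We prove that one predictor is always within an absolute constant factor of the Bayes loss on nine of the eleven measures. In general, a set of measures admits such a guarantee if and only if it avoids six explicit pairs. For all eleven measures, the best factor is $\Theta(\sqrt s)$ with one predictor and constant with two. The nine-measure guarantee requires comparing instances with each other: every rule that scores an instance from its own label distribution alone loses a factor $\Omega(\sqrt s)$.

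## 1. Introduction

In multi-label classification, an object such as a document or an image carries a set of labels. A typical system outputs one score for each label. The same scores are then used to rank the labels of an instance, to rank the instances of a label, and to make binary decisions. Each use has its own performance measures, so it is important to know whether one set of scores can serve them all.

Wu and Zhou (2017) gave an answer for eleven standard measures in the separable case. Positive *label-wise* margins optimize one group of measures, positive *instance-wise* margins optimize another, and a *double effective* predictor has both. On a distribution, however, positive instance-wise margins force the labels to be deterministic. Wu and Zhou proposed the case of suboptimal margins as future work.

With noise, exact simultaneous optimality fails. This is known for Hamming loss and subset 0/1 loss (Dembczyński et al., 2010), Hamming loss and F-measure (Waegeman et al., 2014), and precision@$k$ and recall@$k$ (Menon et al., 2019). Bayes predictors and consistency have been studied for individual measures (Dembczyński et al., 2012; Gao and Zhou, 2013; Koyejo et al., 2015). Closest to our aim are bounds that pass from one measure to another: Wu and Zhu (2020) give generalization bounds of this kind, Wang et al. (2024) design a measure related to several ranking measures, and Pu et al. (2026) quantify relations between metrics. These works do not determine how close the *best compromise* can come to all the separate optima.

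In this paper, we answer that question for every subset of the eleven measures. The *price* of a subset is the least factor within which one predictor can always match all its Bayes losses. We prove the following.

- The price is either $O(1)$ or $\sqrt s$ up to a factor $O(\sqrt{\log s})$. Six conflicting pairs decide which case holds.
- The nine measures other than coverage and average precision have price at most 150. All eleven have price $\Theta(\sqrt s)$.
- Constant price for ranking loss together with macro-AUC or macro-F1 requires comparisons across instances.

Section 2 defines the measures. Section 3 states the results and proves the lower bounds. Section 4 presents balanced lifting, the construction behind the nine-measure guarantee. Section 5 concludes, and Appendix A proves the remaining upper bounds.

## 2. Preliminaries

### 2.1 Notation

Let $(x,Y)$ be a random instance and its set of relevant labels $Y\subseteq[l]=\{1,\dots,l\}$. Write $k=|Y|$. We assume
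$$1\le k\le s\le l/2,$$
and that every label has prior probability strictly between 0 and 1. The instance space is countable, with $P(x)>0$ for each $x$. Section 3.4 removes this restriction.

Let $\eta_j(x)=P(j\in Y\mid x)$. An *entry* $e=(x,j)$ has marginal $\eta_e=\eta_j(x)$, positive mass $p_e=P(x)\eta_e$ and negative mass $n_e=P(x)(1-\eta_e)$. Masses of sets of entries are written $p(\cdot)$ and $n(\cdot)$. A *line* is a row (one instance), a column (one label), or the whole matrix of entries.

A predictor $F$ gives each entry a real score, with no ties inside a row. Any linear order of the entries defines a predictor: enumerate the entries, and score $e$ by $\sum_{e'\preceq e}2^{-\mathrm{index}(e')}$. Every upper set of the order is then cut out by a threshold.

For a ranking $\sigma$ of the labels, $\sigma(j)$ is the position of $j$, with 1 at the top. The prefix $S_t^\sigma$ contains the labels in positions at most $t$. The number of irrelevant labels above $u$ is $\nu_\sigma(u)$.

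We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $E[Z;\mathcal E]$ for $E[Z\,1_{\mathcal E}]$. When $x$ is fixed, all probabilities are conditional on $x$.

### 2.2 Multi-label Performance Measures

Table 1 gives the population versions of the eleven measures, written as losses that vanish on perfect predictions. Thus average precision, F1 and AUC are subtracted from 1, and coverage is measured above its minimum $k-1$. Our upper bounds for coverage imply the same bounds without this shift.

**Table 1.** The eleven losses. $H$ is the predicted label set.

| Measure | Loss |
|---|---|
| Hamming loss | $E\lvert Y\triangle H\rvert/l$ |
| ranking loss, instance-AUC | $E[\mathsf R/(l-k)]$, where $\mathsf R=\frac1k\sum_{u\in Y}\nu_\sigma(u)$ |
| one-error | $E\,\mathsf O$, where $\mathsf O=1[\text{the top label is not in }Y]$ |
| coverage | $E\,\mathsf C$, where $\mathsf C=\max_{u\in Y}\nu_\sigma(u)$ |
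| average precision | $E\,\mathsf A$, where $\mathsf A=\frac1k\sum_{u\in Y}\nu_\sigma(u)/\sigma(u)$ |
| instance-F1 | $E[\lvert Y\triangle H\rvert/(k+\lvert H\rvert)]$ |
| macro-F1, micro-F1 | F1 loss averaged over columns, or on the whole matrix |
| macro-AUC, micro-AUC | AUC loss averaged over columns, or on the whole matrix |

On a line $\Lambda$, the *error mass* $\mathrm{Err}$ is the negative mass of the accepted entries plus the positive mass of the rejected ones. The F1 loss is $\mathrm{Err}/(2\,\mathrm{TP}+\mathrm{Err})$, where $\mathrm{TP}$ is the accepted positive mass. The *misordered mass* is the sum of $p_en_{e'}$ over pairs with $e'$ scored above $e$, with ties counted at half weight. The AUC loss is this mass divided by $p(\Lambda)n(\Lambda)$.

As in Wu and Zhou (2017), each classification measure chooses its own thresholds. We accept $j$ when $F_j(x)>t(x)+t_j$. Our upper bounds use only $t_j$ for macro-F1, and only $t(x)$ for the other three measures.

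For fixed $x$, $\mathsf R(\sigma)$ denotes the expectation of $\mathsf R(\sigma,Y)$, and $\mathsf R^*$ its minimum over $\sigma$. The same convention applies to $\mathsf O,\mathsf C,\mathsf A$. Since $l/2\le l-k\le l$, we may replace ranking loss by $E\,\mathsf R$ at the cost of a factor 2. Note that $\mathsf O\le\mathsf R\le\mathsf C$ for every $\sigma$ and $Y$.

## 3. Theoretical Results

We first extend effectiveness to noisy distributions. The *Bayes loss* of a measure is the infimum of its loss over all predictors.

**Definition 1.** A predictor is **$\rho$-effective** for a set $\mathcal M$ of measures if its loss on each measure in $\mathcal M$ is at most $\rho$ times the Bayes loss of that measure.

**Definition 2.** For given $s$ and $l$, the **price** of $\mathcal M$ is the infimum of the $\rho\ge1$ such that every distribution has a $\rho$-effective predictor for $\mathcal M$.

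**Definition 3.** The six **conflicting pairs** are:

- coverage with ranking loss, instance-AUC or average precision;
- average precision with one-error, macro-F1 or macro-AUC.

**Theorem 1.** Let $\mathcal M$ be any subset of the eleven measures, and let $l\ge2s\ge4$. With absolute implied constants:

(a) If $\mathcal M$ contains no conflicting pair, its price is $O(1)$.

(b) Otherwise its price is $\Omega(\sqrt{s/\log s})$ and $O(\sqrt s)$.

(c) If $\mathcal M$ contains a conflicting pair involving coverage, its price is $\Theta(\sqrt s)$. This includes the set of all eleven measures.

The next two subsections put the measures into convenient forms.

### 3.1 Performance Measures on Ranking

The error of a ranking at cut $t$ is
$$\epsilon_t=\min(t,k)-|Y\cap S_t|.$$
It equals $|S_t\setminus Y|$ if $t<k$, and $|Y\setminus S_t|$ if $t\ge k$. In particular, $\mathsf O=\epsilon_1$. Define
$$w_{\mathsf R}(t,k)=\frac1k,\qquad w_{\mathsf A}(t,k)=\frac1{(t+1)\max(t,k)}.$$

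**Lemma 1.** For every ranking and every $Y$,
$$\mathsf R=\sum_t w_{\mathsf R}\epsilon_t,\qquad \frac12\sum_tw_{\mathsf A}\epsilon_t\le\mathsf A\le\sum_tw_{\mathsf A}\epsilon_t.$$

*Proof.* Let $r_1<\dots<r_k$ be the positions of the relevant labels. The indices $i$ with $i\le t<r_i$ are $\epsilon_t$ consecutive positive integers ending at $\min(t,k)$. Their sum lies between $\epsilon_t\min(t,k)/2$ and $\epsilon_t\min(t,k)$. Now exchange the sums in
$$k\mathsf R=\sum_i\sum_{t=i}^{r_i-1}1,\qquad k\mathsf A=\sum_i\sum_{t=i}^{r_i-1}\frac{i}{t(t+1)}.\qquad\square$$

For a summable family $Z$ of nonnegative pairs $(p_e,n_e)$, put
$$Q(Z)=\sum_{e,e'}\min(p_en_{e'},\,p_{e'}n_e),\qquad \ell_Z(\theta)=\sum_e\min(p_e,\theta n_e).$$
The least misordered mass on a line $\Lambda$ is $Q(\Lambda)/2$, because sorting by $\eta$ takes the cheaper order for every pair.

**Lemma 2.** For every $\lambda\ge1$:

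(a) $\sum_{e,e'}\min(p_en_{e'},\lambda p_{e'}n_e)\le\sqrt\lambda\,Q(Z)$.

(b) $Q(Z)\le\int_0^\infty(\ell_Z(\theta)/\theta)^2\,d\theta\le4Q(Z)$.

*Proof.* Let $h(\theta)=\sum_en_e1[p_e>\theta n_e]$. Termwise integration gives $Q(Z)=\int_0^\infty h^2$ and $\ell_Z(\theta)=\int_0^\theta h$. The sum in (a) equals $\int_0^\infty h(\theta)h(\theta/\lambda)\,d\theta$, so (a) follows from Cauchy–Schwarz. The first inequality in (b) holds because $h$ is nonincreasing. The second is Hardy's inequality, $\int_0^\infty(\theta^{-1}\int_0^\theta h)^2d\theta\le4\int_0^\infty h^2$. $\square$

### 3.2 Performance Measures on Classification

The majority classifier accepts the entries with $\eta_e>1/2$, and minimizes the error mass on every line. For fixed $x$, let $M$ be its predicted set. Let $J(U,V)=|U\triangle V|/|U\cup V|$ be the Jaccard metric, with $J(\emptyset,\emptyset)=0$. The instance-F1 loss of $H$ is $J/(2-J)\in[J/2,J]$, where $J=J(Y,H)$.

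**Lemma 3.** Let $\rho\ge1$. In (b) and (c), $x$ is fixed.

(a) If the error mass on a line is within a factor $\rho$ of its minimum, the F1 loss on that line is within a factor $3\rho$ of its infimum.

(b) If each of the $l$ decisions of $H$ is correct with probability at least $1/\rho$, then $EJ(Y,H)\le(1+\rho)EJ(Y,H')$ for every $H'$.

(c) Let $B=|M|\,EJ(Y,M)$. Then $E|M\setminus Y|\le B$. Every $H$ with $|H\triangle M|\le\rho B$ has instance-F1 loss within a factor $6(1+\rho)$ of the minimum.

*Proof.* (a) Let $p$ be the positive mass of the line. We have $\max(p,\mathrm{Err})\le2\,\mathrm{TP}+\mathrm{Err}\le2p+\mathrm{Err}$. So the F1 loss lies between $\frac13\min(1,\mathrm{Err}/p)$ and $\min(1,\mathrm{Err}/p)$.

(b) Let $H'\ne H$. Deleting from $Y$ the labels outside $H\cup H'$ cannot increase $J(Y,H')$. Hence
$$J(Y,H')\ge\frac{|(Y\triangle H')\cap(H\triangle H')|}{|H\cup H'|}.$$
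Each label of $H\triangle H'$ lies in $Y\triangle H'$ with probability at least $1/\rho$. Thus $J(H,H')\le\rho EJ(Y,H')$, and the triangle inequality gives (b).

(c) The first claim follows from $|M|J(Y,M)\ge|M\setminus Y|$. The hypothesis on $H$ gives $J(H,M)\le\rho EJ(Y,M)$. Apply the triangle inequality, and then apply (b) to $M$ with $\rho=2$. $\square$

We also use $|H\setminus M|\le2E|H\setminus Y|$, which holds because labels outside $M$ have marginal at most $1/2$.

### 3.3 Conflicts between Measures

**Theorem 2.** The three conflicting pairs involving coverage have price $\Omega(\sqrt s)$. The other three have price $\Omega(\sqrt{s/\log s})$.

*Proof.* We may assume that $s$ is large.

(a) *Coverage.* Let $n=\lfloor(s-1)/2\rfloor$ and $m=\lceil\sqrt n\rceil$. Take disjoint label sets $B,G,K$ of sizes $n,n,m$. On one instance, draw $j$ uniformly from $K$, and let $Y$ be $B\cup\{j\}$ or $B\cup G\cup\{j\}$ with equal probability. Add noiseless instances to put the label priors in $(0,1)$. They contribute nothing to the Bayes losses considered here.

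The order $B,K,G$ gives $\mathsf C^*\le m$. The order $B,G,K$ gives $\mathsf R^*\le2$ and $\mathsf A^*\le1/n$.

Consider any ranking. If at least half of the pairs in $G\times K$ have their $G$-label first, the smaller label sets give $\mathsf C\ge n/4$. Otherwise let $z_g\le m$ count the labels of $K\setminus\{j\}$ above $g\in G$. Then $E\sum_gz_g\ge mn/4$. On the larger label sets, $\nu(g)\ge z_g$ and $\nu(g)/\sigma(g)\ge z_g/(m+k)$. So $\mathsf R\gtrsim m$ and $\mathsf A\gtrsim m/n$. Each case loses a factor $\Omega(\sqrt s)$.

(b) *A distribution for the other pairs.* Fix a set $S$ of $s+1$ labels and $0<\delta\le1/2$. For $a\in S$, let $P_a$ choose $Y=\{a\}$ with probability $\delta$, and $Y=S\setminus\{a\}$ otherwise.

For distinct $a,b\in S$, the distribution $D_{ab}$ has instances $x_a,x_b$, each of mass $\gamma$, with label distributions $P_a,P_b$. The remaining mass is divided equally among noiseless instances, one with $Y=\{j\}$ for each $j\notin\{a,b\}$. We let $\gamma\to0$ with $l,s,\delta$ fixed.

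Columns $a$ and $b$ have Bayes AUC loss $\gamma\delta/(1-\gamma)$ and Bayes F1 loss at most $2\delta$. For the other columns these losses are $O_l(\gamma^2)$ and $O_l(\gamma)$, which are negligible in comparison.

Call $F$ *crossed* if it ranks $a$ above $b$ at $x_a$, and $b$ above $a$ at $x_b$. A crossed predictor loses a factor $\Omega(1/\delta)$ on both macro measures:

- Adding the two score inequalities shows that $F_a(x_a)>F_a(x_b)$ or $F_b(x_b)>F_b(x_a)$. So one of the two columns has AUC loss at least $\gamma(1-\delta)^2$.
- Making the majority decisions on $a,b$ requires $t_a>t_b$ at $x_a$, and $t_b>t_a$ at $x_b$. So one of the two columns has error mass at least $\gamma/2$, and F1 loss at least $1/6$.

(c) *Average precision.* Take $\delta=\sqrt{\ln(s+1)/s}$. At $x_a$, listing $a$ and then $S\setminus\{a\}$ gives $\mathsf A\le\delta^2$, and likewise at $x_b$. So the Bayes loss is at most $2\gamma\delta^2$. Unless $a$ is first at $x_a$ and $b$ is first at $x_b$, the loss is at least $\gamma\delta/2$. If both are first, the predictor is crossed. Its one-error is then at least $2\gamma(1-\delta)$, against a Bayes value of $2\gamma\delta$. $\square$

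The same distribution shows why instances must be compared with each other.

**Definition 4.** A **pointwise rule** sets $F(x)=\Psi(P(\cdot\mid x))$ for a fixed map $\Psi$.

For example, minimizing the expectation of a fixed per-example loss over all functions gives a pointwise rule whenever the conditional minimizer exists and is unique.

**Theorem 3.** Every pointwise rule loses a factor $\Omega(\sqrt s)$ on some distribution for the pair {ranking loss, macro-AUC}. The same holds for {ranking loss, macro-F1}.

*Proof.* Take $\delta=s^{-1/2}$. On $D_{ab}$, the Bayes value of $E\,\mathsf R$ is at most $2\gamma$. If some $\Psi(P_a)$ puts at least $s/2$ labels of $S$ above $a$, then $E\,\mathsf R\ge\gamma\sqrt s/2$ on $D_{ab}$.

Otherwise each $\Psi(P_a)$ puts $a$ above more than $s/2$ labels of $S$. This gives more than $\binom{s+1}2$ ordered pairs, so some pair occurs in both orders. The rule is crossed on the corresponding $D_{ab}$. $\square$

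### 3.4 Summary

**Table 2.** The three maximal sets of measures with constant price.

| Measure | $\mathcal M_{\mathsf R}$ | $\mathcal M_{\mathsf C}$ | $\mathcal M_{\mathsf A}$ |
|---|:-:|:-:|:-:|
| ranking loss, instance-AUC | ✓ | ✗ | ✓ |
| coverage | ✗ | ✓ | ✗ |
| average precision | ✗ | ✗ | ✓ |
| one-error, macro-F1, macro-AUC | ✓ | ✓ | ✗ |
| Hamming loss, instance-F1, micro-F1, micro-AUC | ✓ | ✓ | ✓ |

**Theorem 4.** Every distribution has a 150-effective predictor for $\mathcal M_{\mathsf R}$, and one for $\mathcal M_{\mathsf C}$.

**Theorem 5.** There is a pointwise rule that is $O(\sqrt s)$-effective for all eleven measures on every distribution.

**Theorem 6.** Every distribution has an $O(1)$-effective predictor for $\mathcal M_{\mathsf A}$.

The proofs are in Section 4, Appendix A.2 and Appendix A.3. A set without conflicting pairs lies in $\mathcal M_{\mathsf A}$ if it contains average precision, in $\mathcal M_{\mathsf C}$ if it contains coverage, and in $\mathcal M_{\mathsf R}$ otherwise. Hence Theorems 2 and 4–6 prove Theorem 1. Since $\mathcal M_{\mathsf C}\cup\mathcal M_{\mathsf A}$ contains every measure, exactly two predictors are needed for a constant factor on all eleven.

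This grouping differs from the separable one. Ranking loss, one-error, coverage and average precision are all optimized by positive label-wise margins, yet some of them conflict under noise. Micro-AUC is the one measure for which Wu and Zhou (2017) require both margins, yet it belongs to no conflicting pair.

Theorem 1 also holds on arbitrary instance spaces. Merge instances whenever, for each label set, their conditional probabilities lie in the same interval $(2^{-i-1},2^{-i}]$ or are both zero. This leaves countably many instances and changes each conditional probability by a factor of at most 2. Conditional losses, least error masses and $Q$ therefore change by constant factors, and so do all Bayes losses. A predictor and thresholds for the merged distribution have the same losses on the original one.

## 4. The Balanced Lifting Approach

Sorting by marginals is optimal for macro-AUC and micro-AUC, but can be poor for ranking loss. On $P_a$ with $\delta=1/3$, it gives $\mathsf R\ge s/3$, while $\mathsf R^*\le1$. Some scores must therefore be raised above their marginals, which disturbs the columns. We repair the columns by raising further scores, and show that the rows tolerate these repairs.

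### 4.1 Formulation

Fix $x$. We construct scores $g\ge\eta$ such that *every* further increase harms the row at most in proportion to its total size.

**Lemma 4.** There is $g$ with $\eta\le g\le1$ and $\sum_j(g_j-\eta_j)=\mathsf C^*$ such that, whenever $g\le f\le1$ and $\sigma$ sorts $f$ in nonincreasing order,
$$\mathsf C(\sigma)\le\sum_j(f_j-\eta_j).$$

*Proof.* Let $\pi$ minimize $\mathsf C$, and let $\widehat Y$ be its shortest prefix containing $Y$. Set $g_j=P(j\in\widehat Y)$. Then $\sum_j(g_j-\eta_j)=E|\widehat Y\setminus Y|=\mathsf C^*$.

The possible sets $\widehat Y$ are nested. We can therefore couple $Y$ with a uniform $U\in[0,1]$ so that $\widehat Y=\{j:g_j\ge U\}$ almost surely. The set $\{j:f_j\ge U\}$ is a prefix of $\sigma$ containing $Y$, and its expected size is $\sum_jf_j$. Subtract $Ek=\sum_j\eta_j$. $\square$

**Lemma 5.** There is $g$ with $\eta\le g\le1$ and $\sum_j(g_j-\eta_j)\le3\mathsf R^*$ such that, whenever $g\le f\le1$ and $\sigma$ sorts $f$ in nonincreasing order,
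$$\mathsf R(\sigma)\le11\mathsf R^*+8\sum_j(f_j-\eta_j).$$

*Proof.* Let $\pi$ minimize $\mathsf R$. Distribute its loss among the irrelevant labels, and separately among the relevant ones:
$$a_u=E\Big[\frac{|Y\setminus S^\pi_{\pi(u)}|}{k};\,u\notin Y\Big],\qquad b_u=E\Big[\frac{\nu_\pi(u)}k;\,u\in Y\Big].$$
Then $\sum_ua_u=\sum_ub_u=\mathsf R^*$. Set $g_u=\min(1,\eta_u+3a_u)$, and write $d_v=f_v-\eta_v$.

Let $D_v$ be the set of labels above $v$ in $\pi$ but below $v$ in $\sigma$. Then
$$\mathsf R(\sigma)\le\mathsf R^*+\sum_v\Delta_v,\qquad \Delta_v=E\big[|Y\cap D_v|/k;\,v\notin Y\big].$$
If $f_v=1$, then $\Delta_v\le1-\eta_v=d_v$. Suppose now that $f_v<1$ and $D_v\neq\emptyset$.

For $u\in D_v$, we have $g_u\le f_v<1$, so $\eta_u-\eta_v\le d_v-3a_u$. Also $P(u\notin Y,\,k\ge2\pi(u))\le2a_u$, since on this event at least half of $Y$ is below $u$ in $\pi$. Using
$$P(u\in Y,v\notin Y)=\eta_u-\eta_v+P(v\in Y,u\notin Y),$$
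we obtain
$$P(u\in Y,v\notin Y)+a_u\le d_v+P(v\in Y,\,u\notin Y,\,k<2\pi(u)).\tag{1}$$

*Case 1: the $\pi$-first label $u$ of $D_v$ has $\pi(u)\le\pi(v)/4$.* Splitting on whether $u\in Y$ bounds $\Delta_v$ by the left side of (1). On the event on the right side, $k<\pi(v)/2$, so $\nu_\pi(v)\ge k$. Hence $\Delta_v\le d_v+b_v$.

*Case 2: every $u\in D_v$ has $\pi(u)>\pi(v)/4$.* Split the contribution of each pair $(u,v)$ according to $k$. By (1), the part with $k>\pi(u)/2$ is at most
$$\frac{2}{\pi(u)}P(u\in Y,v\notin Y)\le\frac{8d_v}{\pi(v)}+4E[1/k;\,v\in Y,u\notin Y].$$
Its sum over $u\in D_v$ is at most $8d_v+4b_v$.

For the part with $k\le\pi(u)/2$, fix $u\in Y$ and sum over $v$. There are at most $3\pi(u)\le6\nu_\pi(u)$ choices of $v$ in Case 2, so the total expectation is at most $6b_u$.

Altogether, $\sum_v\Delta_v\le8\sum_vd_v+10\mathsf R^*$. $\square$

### 4.2 Algorithm

For an entry $e$ on a line $\Lambda$, let
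$$N_\Lambda(e)=n(\{e'\in\Lambda:\eta_{e'}\ge\eta_e\}).$$
Given a set $U$ of entries, put $U^{(0)}=U$ and
$$U^{(i+1)}=U\cup\{e:\ 6N_\Lambda(e)<n(U^{(i)}\cap\Lambda)\text{ for some line }\Lambda\ni e\}.$$
These sets increase. Their union is the *closure* $\operatorname{cl}(U)$, which is monotone in $U$. The idea is that whenever a line raises some negative mass, it also raises its most reliable entries. The geometric-series argument below is in the spirit of the iteration of Rubio de Francia (1984).

**Lemma 6.** We have $n(\operatorname{cl}(U))\le2n(U)$. If $e\in\Lambda\setminus\operatorname{cl}(U)$, then $n(\operatorname{cl}(U)\cap\Lambda)\le6N_\Lambda(e)$.

*Proof.* The set $\{e\in\Lambda:N_\Lambda(e)<c\}$ has negative mass at most $c$. Indeed, each finite subset is counted in $N_\Lambda(e)$ for its member $e$ of least marginal. Every entry lies on three lines, so
$$n(U^{(i+1)})\le n(U)+\tfrac36\,n(U^{(i)}).$$
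This proves the first claim. If the second failed, the strict inequality would hold for some $U^{(i)}$, and $e$ would have been added. $\square$

**Algorithm 1 (Balanced lifting).**

1. In each row, take $g$ from Lemma 5 for $\mathcal M_{\mathsf R}$, or from Lemma 4 for $\mathcal M_{\mathsf C}$. Write $g_e=\eta_e+(1-\eta_e)\lambda^0_e$, with $\lambda_e^0=0$ if $\eta_e=1$.
2. Let $V$ contain one entry of largest marginal from each row. Put $U_\top=\operatorname{cl}(V)$.
3. For $0<c\le1$, put $U_c=\operatorname{cl}(V\cup\{e:\lambda_e^0\ge c\})$.
4. Put $\lambda_e=\sup\{c\in(0,1]:e\in U_c\}$, with $\sup\emptyset=0$. Set $f_e=\eta_e+(1-\eta_e)\lambda_e$.
5. Order the entries by decreasing $(1[e\in U_\top],\,f_e,\,\eta_e)$, compared lexicographically. Break remaining ties by a fixed enumeration.

*Proof of Theorem 4.*

(a) *One-error, ranking loss and coverage.* We have $n(V)=E_x\mathsf O^*$. The top entry of each row lies in $U_\top$, so one-error is at most $n(U_\top)\le2E_x\mathsf O^*$.

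We have $g\le f\le1$, and $f=1$ on $U_\top$. Thus each row is sorted by $f$. By Lemma 6,
$$E_x\sum_j(f_j-\eta_j)=\sum_en_e\lambda_e\le\int_0^1n(U_c)\,dc\le2E_x\mathsf O^*+2E_x\sum_j(g_j-\eta_j).$$
Recall that $\mathsf O^*\le\mathsf R^*\le\mathsf C^*$. For $\mathcal M_{\mathsf C}$, Lemma 4 gives a factor 4 on coverage. For $\mathcal M_{\mathsf R}$, Lemma 5 gives a factor $11+8\cdot8=75$ on $E\,\mathsf R$. This is a factor 150 on ranking loss and instance-AUC.

(b) *A bound on every line.* We claim that for all $e\in\Lambda$,
$$n(\{e'\in\Lambda: e'\text{ is at or above }e\})\le7N_\Lambda(e).\tag{2}$$
Entries with $\eta_{e'}\ge\eta_e$ contribute at most $N_\Lambda(e)$. Suppose that $e'$ is above $e$ and $\eta_{e'}<\eta_e$. Then either $U_\top$ contains $e'$ but not $e$, or $f_{e'}>f_e$. In the latter case $\lambda_{e'}>\lambda_e$, because $1-f=(1-\eta)(1-\lambda)$.

In both cases, one of the sets $U_\top,U_c$ contains $e'$ but not $e$. The sets in this family that omit $e$ form a chain. By Lemma 6, each has negative mass at most $6N_\Lambda(e)$ on $\Lambda$, and hence so does their union. This proves (2).

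(c) *Macro-AUC and micro-AUC.* By (2), the misordered mass on $\Lambda$ is at most $7\sum_{e\in\Lambda}p_eN_\Lambda(e)\le7Q(\Lambda)$. This is a factor 14.

(d) *Classification.* On a line, accept every entry that is at or above some entry with marginal greater than $1/2$. By (2), the accepted negative mass is at most 7 times that of the majority classifier. The rejected positive mass is no larger than for that classifier.

Applied to rows, this gives a factor 7 on Hamming loss and, by Lemma 3(a), 21 on micro-F1. Applied to columns, it gives 21 on macro-F1.

In a row, the accepted set $H$ contains $M$, and
$$|H\setminus M|\le2E|H\setminus Y|\le14E|M\setminus Y|.$$
Lemma 3(c) gives a factor 90 on instance-F1. $\square$

By Lemma 1, sorting $E[1/k;\,j\in Y]$ minimizes $\mathsf R$. This is the weighted-marginal rule of Dembczyński et al. (2012). Thus, for $\mathcal M_{\mathsf R}$, Algorithm 1 needs only the marginals and the moments $E[1/k;\,u,v\in Y]$. Given these on a finite instance space, it runs in polynomial time.

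## 5. Conclusion

We have classified all sets of the eleven measures by whether one predictor can stay within a constant factor of their Bayes losses. Double effectiveness has a noisy counterpart for nine measures, and attaining it requires comparisons across instances. Every conflict involves coverage or average precision. For empirical studies, the conflicting pairs identify where large trade-offs can persist even with unlimited data and model capacity.

Several issues remain. The results concern unrestricted predictors at the population level, so finite-sample rates and restricted model classes are open. The constructions involving coverage or average precision start from optimal rankings, and finding one for average precision is NP-hard (Luo et al., 2026). The constants are not optimized, and Theorem 1(b) leaves a gap of $\sqrt{\log s}$ when no conflict involves coverage.

## Appendix A: Proofs

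Unless stated otherwise, $x$ is fixed.

### A.1 Safe Promotions

A *scan* of a ranking $\sigma$ builds a new list in rounds $t=1,\dots,l$. Round $t$ first appends the $t$-th label of $\sigma$, unless it is already listed. It may then append one more unlisted label, which is said to be *promoted*. Put
$$\alpha_{jt}=P(j\notin Y,\,k>t),\qquad\beta_{jt}=P(j\in Y,\,k\le t).$$
Promoting $j$ in round $t$ is *$\rho$-safe* if $\alpha_{jt}\le\rho\beta_{jt}$. This inequality then holds in all later rounds as well.

**Lemma 7.** Let $\rho\ge1$, and let $\tau$ come from a scan of $\sigma$ with $\rho$-safe promotions. For $\mathsf L\in\{\mathsf R,\mathsf A\}$,
$$\mathsf L(\tau)\le3\mathsf L(\sigma)+4\rho\,\mathsf L^*.$$

*Proof.* Write $\mathsf L(\sigma,Y)=k^{-1}\sum_{u\in Y}\nu_\sigma(u)\phi(\sigma(u))$, with $\phi(t)=1$ or $1/t$. Let $r_v$ be the round in which $v$ is promoted.

Fix $Y$ and undo the promotions of relevant labels. This can only increase the loss. Each $u\in Y$ now has position at least $\sigma(u)$. A newly reversed pair consists of $u\in Y$ and a promoted $v\notin Y$ with $r_v<\sigma(u)$, and costs at most $\phi(\sigma(u))/k$. There are three cases.

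- If $\sigma(u)\le k$, charge the pair to $(v,t)$ with $t=\sigma(u)-1$.
- If $k<\sigma(u)\le2k-r_v$, charge it to $(v,t)$ with $t=2k-\sigma(u)$.
- Otherwise $2k-\sigma(u)<r_v<\sigma(u)$. The rounds $r_v$ are distinct, so each $u$ has at most $2(\sigma(u)-k)\le2\nu_\sigma(u)$ such pairs.

In the first two cases, $r_v\le t<k$ and the cost is at most $w_{\mathsf L}(t,k)$. Each $(v,t)$ is charged at most twice. Let $\alpha',\beta'$ denote $\alpha,\beta$ with the weight $w_{\mathsf L}(t,k)$ inside the expectation. We obtain
$$\mathsf L(\tau)\le3\mathsf L(\sigma)+2\sum_{v\text{ promoted}}\ \sum_{t\ge r_v}\alpha'_{vt}.$$

The weight is nonincreasing in $k$, so safety gives $\alpha'_{vt}\le\rho\min(\alpha'_{vt},\beta'_{vt})$. In the expected cut sum of Lemma 1, every ranking pays either $\alpha'_{jt}$ or $\beta'_{jt}$ for each $(j,t)$. Hence $\sum_{j,t}\min(\alpha'_{jt},\beta'_{jt})\le2\mathsf L^*$. $\square$

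### A.2 Proof of Theorem 5

**The base ranking.** Put $\rho=\sqrt s$, $w=k^{-1/2}$ and $\xi_j=E[w;\,j\in Y]$. Let $\sigma$ sort $\xi$, and let $\pi$ minimize $\mathsf C$.

The ranking $\sigma$ minimizes $E[w\epsilon_t]$ at every cut. For fixed $t$, each of $1/w$, $w_{\mathsf R}/w$ and $w_{\mathsf A}/w$ varies by a factor of at most $\rho$ over $1\le k\le s$. Thus
$$\mathsf O(\sigma)\le\rho\mathsf O^*,\qquad\mathsf R(\sigma)\le\rho\mathsf R^*,\qquad\mathsf A(\sigma)\le2\rho\mathsf A^*.\tag{3}$$

We also need a bound at the random cut $k$. We use a sorting argument of the kind in Coppersmith et al. (2006). Let $G(t)=E[w;\,k\ge t]$. Matching two sequences in sorted order minimizes their total absolute difference, so
$$\sum_j|\xi_j-G(\sigma(j))|\le\sum_j|\xi_j-G(\pi(j))|\le E[w|Y\triangle S_k^\pi|]\le2\mathsf C^*.$$
Therefore $E[w|S_k^\sigma\triangle S_k^\pi|]=\sum_j|G(\sigma(j))-G(\pi(j))|\le4\mathsf C^*$. It follows that $E[w|Y\triangle S_k^\sigma|]\le6\mathsf C^*$, and hence
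$$E|Y\setminus S_k^\sigma|\le3\rho\,\mathsf C^*.\tag{4}$$

Let $o_j=\eta_j/(1-\eta_j)\in[0,\infty]$, and write $i\gg j$ if $o_i>9s\,o_j$. We claim that
$$i\gg j\quad\Longrightarrow\quad\xi_i-\xi_j>\min(\eta_j,1-\eta_i).\tag{5}$$
Call this minimum $m$, and let $\Delta=\eta_i-\eta_j>0$. If $m>0$, then $9s<o_i/o_j\le(1+\Delta/m)^2$. So in all cases $\Delta>2\rho m$. Now
$$\xi_i-\xi_j\ge P(i\in Y,j\notin Y)/\rho-P(j\in Y,i\notin Y)\ge\Delta/\rho-m>m.$$

**The scan.** Call $j$ *ready* in round $t$ if

1. $j\in S_t^\pi$;
2. $\alpha_{jt}\le\rho\beta_{jt}$;
3. every $i\gg j$ belongs to $S_t^\sigma$.

A ready label stays ready, and all labels are ready in round $l$. Scan $\sigma$, promoting in each round the $\pi$-first unlisted ready label, if there is one. Call the result $\tau$.

The top label is unchanged. By (3) and Lemma 7, $\tau$ is within $O(\rho)$ of optimal for $\mathsf O,\mathsf R,\mathsf A$. By (5) and condition 3, $i\gg j$ implies that $i$ is above $j$ in $\tau$.

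**Coverage.** Fix $Y$. Put $c=\mathsf C(\pi,Y)$ and $z=|Y\setminus S_k^\sigma|$. Let $T\ge k$ be the first round in which all of $Y$ is ready.

After the first step of round $k$, the list contains $S_k^\sigma$ and lies inside $S_k^\sigma\cup S_k^\pi$. It has at most $z+c$ irrelevant labels, and omits at most $z+c$ labels of $S_{k+c}^\pi$. From round $T$ onward, each round promotes one of these omitted labels until all of $Y$ is listed. Each round appends at most two labels, so
$$\mathsf C(\tau,Y)\le3(z+c)+2(T-k).$$
By (4), it suffices to prove $E(T-k)\lesssim\rho\mathsf C^*$. We have
$$E(T-k)=\sum_tP(k\le t,\text{ some }u\in Y\text{ is not ready in round }t).$$

*Condition 1.* Its failure contributes $c_t=P(k\le t,\,Y\not\subseteq S_t^\pi)$, and $\sum_tc_t=\mathsf C^*$. For the other conditions we may restrict to the event $Y\subseteq S_t^\pi$.

*Condition 2.* A label $u$ that fails it has $\beta_{ut}<\alpha_{ut}/\rho$. The contribution is therefore at most
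$$\rho^{-1}\sum_{u\in S_t^\pi}\alpha_{ut}=\rho^{-1}E[|S_t^\pi\setminus Y|;\,k>t]\le\mathsf C^*/\rho.$$
It vanishes for $t\ge s$, so its sum over $t$ is at most $\rho\mathsf C^*$.

*Condition 3.* For $t<l$, let $i$ have the largest marginal outside $S_t^\sigma$. The labels of $S_t^\pi$ that fail the condition form the set $U=\{u\in S_t^\pi:i\gg u\}$. Assume $U\ne\emptyset$. By (5), $U$ is disjoint from $S_t^\sigma$.

Match $S_t^\pi\setminus S_t^\sigma$ with $S_t^\sigma\setminus S_t^\pi$. Every label of the latter set has $\xi$-value at least that of every label outside $S_t^\sigma$, including $i$. So (5) gives
$$\min\Big(\sum_{u\in U}\eta_u,\,1-\eta_i\Big)\le\sum_{j\in S_t^\sigma}\xi_j-\sum_{j\in S_t^\pi}\xi_j\le E[w\epsilon_t^\pi].\tag{6}$$

Pick $v\in S_t^\sigma\setminus S_t^\pi$. Use $\xi_v\ge\xi_i$, and then split on whether $k\le t$:
$$\frac{P(Y\subseteq S_t^\pi,\,i\in Y)}{\sqrt{\min(t,s)}}\le E[w;\,i\in Y,v\notin Y]\le E[w;\,v\in Y,i\notin Y]\le c_t+\frac{1-\eta_i}{\sqrt t}.$$
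Thus $P(Y\subseteq S_t^\pi)\le\rho c_t+2(1-\eta_i)$. The contribution of condition 3 is at most this probability, and also at most $\sum_{u\in U}\eta_u$. By (6), it is at most $\rho c_t+2E[w\epsilon_t^\pi]$.

Finally, $\sum_t\epsilon_t^\pi\le k\,\mathsf C(\pi,Y)$, so these contributions sum to at most $3\rho\mathsf C^*$. Hence $\mathsf C(\tau)\lesssim\rho\mathsf C^*$.

**The remaining measures.** Give $j$ the largest value of $o_i$ among the labels $i$ at or below it in $\tau$. This value lies in $[o_j,9s\,o_j]$. Multiply by factors in $[1,2]$ that strictly decrease along $\tau$. With $\lambda=18s$, the resulting values satisfy $o_j\le h_j\le\lambda o_j$.

Use the real score $\arctan h_j$, adding $1/\tau(j)$ if $h_j=\infty$ and subtracting $\tau(j)$ if $h_j=0$. These scores induce $\tau$ and depend only on $P(\cdot\mid x)$.

If $e'$ is scored at least as high as $e$, in the same row or not, then $p_en_{e'}\le\lambda p_{e'}n_e$. Lemma 2(a) gives a factor $2\sqrt\lambda$ on macro-AUC and micro-AUC.

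For classification, accept the entries with $h_j>\sqrt\lambda$. Each decision errs with probability at most $\sqrt\lambda\min(\eta_j,1-\eta_j)$, and is correct with probability at least $1/(1+\sqrt\lambda)$. This bounds Hamming loss, and Lemma 3(a, b) bounds the three F-measures. $\square$

### A.3 Proof of Theorem 6

We first combine average precision with ranking loss. Joining two optimal orders at a cut is familiar from bicriteria scheduling (Stein and Wein, 1997). Here the first part must also be shuffled.

**Lemma 8.** There is a ranking $\tau$ with $\mathsf A(\tau)\lesssim\mathsf A^*$ and $\mathsf R(\tau)\lesssim\mathsf R^*$.

*Proof.* Let $\sigma$ minimize $\mathsf A$, and let $\pi$ minimize $\mathsf R$. Since $\mathsf A\le\mathsf R\le l\mathsf A$, we may assume $\mathsf A^*>0$, and $T=\lceil\mathsf R^*/\mathsf A^*\rceil$ lies in $[l]$.

List $K=S_T^\pi$ in $\sigma$-order as $v_1,\dots,v_T$. End a block at each $i$ with $\sigma(v_i)\le2i$, and at $T$. Form $\tau$ by shuffling each block uniformly and then appending the other labels in $\pi$-order.

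For every shuffle, $\mathsf R(\tau)\le\mathsf R(\pi)+T\mathsf A(\tau)$. It therefore suffices to show, for each $Y$, that
$$E_{\rm shuffle}\,\mathsf A(\tau,Y)\lesssim\mathsf A(\sigma,Y)+\mathsf R(\pi,Y)/T,\tag{7}$$
and then fix a shuffle whose $\mathsf A(\tau)$ is at most the average.

The term $\nu_\tau(u)/\tau(u)$ of a relevant label is easy to bound in three cases.

- If $u\notin K$, it is at most $\nu_\pi(u)/T$.
- If $\nu_\sigma(u)/\sigma(u)\ge1/4$, it is at most four times that ratio.
- If $u=v_i$ forms a block by itself and $\sigma(u)\le2i$, it is at most $2\nu_\sigma(u)/\sigma(u)$.

Call the other relevant labels *exposed*. Put $y=|Y\setminus K|$ and $z=|K\setminus Y|$, so that $yz\le k\mathsf R(\pi,Y)$.

An exposed $v_i$ has $\sigma(v_i)\ge2i$. When $i$ ends a block of size at least two, this follows from $\sigma(v_{i-1})>2(i-1)$, and otherwise it is immediate. Thus at least $\sigma(v_i)/2$ labels outside $K$ precede $v_i$ in $\sigma$, and fewer than $\sigma(v_i)/4$ of them are irrelevant. Hence $y>i/2$, and there are at most $2y$ exposed labels.

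If $z\ge T/4$, their terms sum to at most $2y\le8yz/T$, which proves (7).

Otherwise $k>3T/4$. Charge each $v\in K\setminus Y$ the sum of $1/\tau(u)$ over the exposed $u$ below it. Suppose the block of $v$ occupies positions $a+1,\dots,b$.

An exposed $u$ in a later block contributes at most $1/b$. One in the same block contributes, in expectation,
$$\sum_{t=a+1}^b\frac{t-a-1}{t(b-a)(b-a-1)}\le\frac1b.$$
So the labels $v$ with $b\ge T/8$ have total expected charge at most $16yz/T$.

If $b<T/8$, then $\sigma(v)\le2b$, and the expected charge of $v$ is at most
$$\sum_{t=1}^T\frac{P(\tau(v)<t)}t\le1+\ln\frac Tb\lesssim\ln\frac T{4b}\le\sum_{t=\sigma(v)+1}^k\frac1t.$$
By Lemma 1, the last expression sums over irrelevant $v$ to at most $2k\mathsf A(\sigma,Y)$. This proves (7). $\square$

We now modify this ranking so that its prefixes are also good classifiers. Number the labels by decreasing marginal. Write
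$$\mathrm{FP}(H)=E|H\setminus Y|,\qquad\mathrm{FN}(H)=E|Y\setminus H|,$$
and use $\mathrm{FP}_t,\mathrm{FN}_t$ when $H=[\min(t,l)]$. Put $\mu=|M|$ and $q=P(k>4\mu)$. Then
$$\mathrm{FN}_t\ge2\mu q\quad(t\le2\mu),\qquad\mathrm{FP}_t\ge t/4\quad(2\mu\le t\le l).\tag{8}$$
Each of the next three steps keeps $\mathsf A$ and $\mathsf R$ within constant factors of optimal. Prefixes $S_t$ refer to the current ranking. If $\mu=0$, omit Steps 2 and 3.

**Step 1.** Scan the ranking. In round $t$, promote the smallest unlisted $j$ with $\eta_j\ge P(k>t)$, if there is one. Since $\beta_{jt}-\alpha_{jt}=\eta_j-P(k>t)$, Lemma 7 applies with $\rho=1$.

All labels $j\le t$ with $\eta_j\ge P(k>2t)$ are listed by round $3t$, and hence lie in $S_{6t}$. The other labels $j\le t$ have total marginal at most $tP(k>2t)\le\mathrm{FN}_t$. So $\mathrm{FN}(S_{6t})\le2\,\mathrm{FN}_t$.

**Step 2.** Put $b=\lfloor\mu/4\rfloor$, $m=\lceil\mu/2\rceil$ and
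$$\zeta=E[|S_b\setminus Y|;\ 3m/4<k\le4\mu].$$
On this event $k-b\ge k/3$. Using the cuts $b,\dots,k-1$ in Lemma 1, we get $\mathsf R\ge\zeta/3$ and $\mathsf A\ge\zeta/(24\mu)$.

If $\zeta>\mathrm{FP}_m$, move $[m]$ to the front. This increases $\mathsf R$ by at most $\mathrm{FP}_m$. Under a uniformly random internal order, the term of each relevant label in $\mathsf A$ increases by at most $|[m]\setminus Y|/m$ in expectation. Fix an order for which $\mathsf A$ increases by at most $\mathrm{FP}_m/m$. Both losses grow by constant factors, and now $S_b\subseteq[m]$.

If $\zeta\le\mathrm{FP}_m$, do nothing. Sets with $k\le3m/4$ contribute at most $2\,\mathrm{FP}_m$ to $\mathrm{FP}(S_b)$, since they have $|[m]\setminus Y|\ge b/2$. Sets with $k>4\mu$ contribute at most $\mu q$.

In both cases no label has moved down more than $\mu$ positions, and
$$\mathrm{FP}(S_b)\le3\,\mathrm{FP}_m+\mu q,\qquad\mathrm{FN}(S_{6t+\mu})\le2\,\mathrm{FN}_t.\tag{9}$$

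**Step 3.** Put $\omega=\min(1,4\mu/k)$ and $\eta'_j=E[\omega;\,j\in Y]$, so that $0\le\eta_j-\eta'_j\le q$. Sort the labels in positions $b+1,\dots,\min(13\mu,l)$ by decreasing $\eta'$, breaking ties by label number.

Only cuts with $\mu/4<t<13\mu$ change, and $E[\omega\epsilon_t]$ does not increase at any of them. At these cuts, $w_{\mathsf A}$ is within constant factors of $\omega/\mu^2$. So $\mathsf A$ grows by at most a constant factor.

For $\mathsf R$, we always have $\omega/\mu\le4/k$, and $1/k\lesssim\omega/\mu$ when $k\ge\mu/8$. This controls the contribution of sets with $k\ge\mu/8$. When $k<\mu/8$, each relevant label in the window had $\nu>\mu/8$ before sorting and has $\nu<13\mu$ afterwards. So $\mathsf R$ also grows by at most a constant factor.

**The prefixes.** For each $0\le t\le l$, we choose a prefix $H_t$ of the final ranking.

- If $t<m$, take $H_t=\emptyset$. Since $\mathrm{FN}_t\ge t/2$, we have $\mathrm{FN}(H_t)\le3\,\mathrm{FN}_t$.
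- If $t\ge2\mu$, take $H_t=S_{7t}$. Then $\mathrm{FN}(H_t)\le2\,\mathrm{FN}_t$, and $\mathrm{FP}(H_t)\le28\,\mathrm{FP}_t$ by (8). For $\mu=0$ this is the only case.
- If $m\le t<2\mu$, let $V_t$ be the first $t$ labels in the $\eta'$-order, and take $H_t=S_b\cup(V_t\cap S_{13\mu})$.

In the last case, the total marginal of $V_t$ falls short of that of $[t]$ by at most $tq$. Hence $\mathrm{FP}(V_t)\le\mathrm{FP}_t+2\mu q$ and, by (8), $\mathrm{FN}(V_t)\le2\,\mathrm{FN}_t$. Step 3 did not change $S_b$ or $S_{13\mu}$, so (9) gives
$$\mathrm{FP}(H_t)\le4\,\mathrm{FP}_t+3\mu q,\qquad\mathrm{FN}(H_t)\le4\,\mathrm{FN}_t.\tag{10}$$
In this case we also have $\mathrm{FN}(\emptyset)\le\mathrm{FN}_t+2\mu$.

Choosing $t$ to minimize $\mathrm{FN}_t+\theta\,\mathrm{FP}_t$, we conclude that for every $\theta>0$,
$$\min_{H\text{ a prefix}}\big(\mathrm{FN}(H)+\theta\,\mathrm{FP}(H)\big)\lesssim\sum_j\min(\eta_j,\theta(1-\eta_j))+\mu\min(1,\theta q).\tag{11}$$

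**Hamming loss and micro-F1.** At $\theta=1$, the sum on the right of (11) is $\mathrm{FN}_\mu+\mathrm{FP}_\mu$, which is at least $2\mu q$. So each row has a prefix whose error mass is within a constant factor of the minimum. Lemma 3(a) applies.

**Instance-F1.** We have $EJ(Y,M)\ge3q/4$. If $\mu=0$ or $q>1/2$, Lemma 3(b) bounds the optimal loss below by a positive constant, so any prefix suffices.

Otherwise Steps 1 and 2, with $t=2\mu$, give $M\subseteq S_{13\mu}$. Thus $|M\setminus H_\mu|\le|M\setminus V_\mu|=|V_\mu\setminus M|$, and
$$|H_\mu\triangle M|\le2\,\mathrm{FP}(H_\mu)+2\,\mathrm{FP}(V_\mu)\lesssim\mathrm{FP}_\mu+\mu q\lesssim\mu\,EJ(Y,M).$$
Lemma 3(c) applies.

**Micro-AUC.** It remains to interleave the rows. In each row, take the lower convex hull of the points $(\mathrm{FP}(S_t),\mathrm{FN}(S_t))$, as in ROC analysis (Provost and Fawcett, 2001). Its edges divide the ranking into consecutive blocks with decreasing ratios $p/n$ of positive to negative mass. The left side of (11), multiplied by $P(x)$, equals the sum of $\min(p,\theta n)$ over these blocks.

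Order the blocks of all rows by $p/n$, keeping the order inside each row. Let $Z_1$ be the family of block masses. The misordered mass of this predictor is at most $Q(Z_1)$.

Let $Z$ be the family of all entries, and let $Z_2$ contain the pair $(P(x)\mu_x,\,P(x)\mu_xq_x)$ for each $x$. Summing (11) over instances gives $\ell_{Z_1}\lesssim\ell_Z+\ell_{Z_2}$. By Lemma 2(b),
$$Q(Z_1)\lesssim Q(Z)+Q(Z_2),\qquad Q(Z_2)=\sum_{x,x'}P(x)P(x')\mu_x\mu_{x'}\min(q_x,q_{x'}).$$

Consider a nonzero term. By symmetry, assume that the $2\mu_x$-th largest marginal of $x$ is at least the $2\mu_{x'}$-th largest marginal of $x'$. Pair the $2\mu_x$ most probable entries $e$ of $x$ with the entries $e'$ of $x'$ outside its $2\mu_{x'}$ most probable. Each pair has $\eta_e\ge\eta_{e'}$, so it contributes $n_ep_{e'}$ to $Q(Z)$. By (8), these contributions total at least
$$P(x)P(x')\cdot\frac{\mu_x}2\cdot2\mu_{x'}q_{x'}.$$
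Hence $Q(Z_2)\le Q(Z)$. The micro-AUC loss is within a constant factor of its Bayes value, and Theorem 6 follows. $\square$
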